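\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[comma,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Ob}{\Omega_{\mathrm{blind}}}
\newcommand{\Os}{\Omega_{\mathrm{seq}}}

\begin{document}

\title{Sharp Bounds on the Random Sample Size of Distribution-Free Sampling Plans With Additional Data When Defects Are Rare}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling plans for an unknown distribution can be calibrated with an additional sample of size $m$ that differs from the lot by an unknown shift. The size $n$ of the control sample is then random. We determine how small the probability of exceeding a budget $t$ can be, among plans that keep both risks for all continuous distributions with a finite fourth moment. The quality limits are $RQL=b/m$ and $AQL=\rho b/m$ with $m$ large, and the probability is evaluated at a smooth distribution with a log-concave lower tail. The answer is a staircase, whose thresholds $b_0<b_1<\cdots$ depend only on $\rho$ and the risks. For $b_j<b<b_{j+1}$, the smallest probability has exact order $(\nu_m/t)^{j/2}$ if $n$ is computed from the additional sample, and $(\nu_m/t)^{(j+1)/2}$ for sequential plans at the worst quality level. Here $\nu_m$ is the order of the sample size for known quantiles, and $\nu_m\le t\le cm$ for a small constant $c$. The thresholds are the same for independent sampling, panels and batches of fixed size. For independent normal measurements with $RQL\to0$ and $b\to\infty$, we also find the exact exponential rate.
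\end{abstract}

\section{Introduction}

An acceptance sampling plan has to accept a lot with probability at least $1-\alpha$ if its fraction $p$ of non-conforming items is at most the acceptable quality limit $AQL$. It has to reject the lot with probability at least $1-\beta$ if $p$ is at least the rejectable quality limit $RQL$. Suppose that the distribution function $F$ of the measurements is known up to location and has variance $\sigma^2$. The normal approximation for the sample mean then leads to the sample size
\begin{equation}\label{nstar}
 n^*=\frac{(z_\alpha+z_\beta)^2\sigma^2}{\{F^{-1}(RQL)-F^{-1}(AQL)\}^2},
 \qquad z_\alpha=\Phi^{-1}(1-\alpha).
\end{equation}
The saving over counting defectives is greatest when defects are rare. For normal measurements and a fixed ratio $\rho=AQL/RQL$, the size $n^*$ is of order $\log(1/RQL)$, whereas an attribute plan needs a sample of order $1/RQL$.

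The control-inspection schemes of \citet{S14} seek this saving for unknown $F$. They estimate the quantiles in (\ref{nstar}) from $m$ additional production-line measurements, which may have an unknown calibration offset. The resulting sample sizes are random. Their large variability is the main subject of the simulations in that paper, which compare five quantile estimators. This raises the question of how much of the variability any estimator, or any other decision rule, could remove.

We answer it for plans that keep their risks for every continuous $F$ with a finite fourth moment, when $m$ is large and $b=m\cdot RQL$ is fixed. The sample size is assessed at a regular distribution, such as a normal mixture (Assumption T below). The best attainable value of $P(n>t)$ decays as a power of $t$, for budgets between the orders $n^*$ and $m$. Its exponent is a step function of $b$ with jumps of size $1/2$, and we characterize the location of every jump.

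One consequence concerns the amount of additional data required. If $n$ is computed from the additional sample, then $n=o_P(m)$ is possible for $b>b_1$ and impossible for $b<b_1$. The size $b_1/RQL$ is \emph{strictly larger} than that of the best attribute plan. This is so although a control sample of size $o(m)$ can estimate the offset with an error that is negligible compared with the distance between the two quantiles. Further jumps govern the mean and the variance of $n$.

Section~\ref{sec:pre} reviews earlier work. Section~\ref{sec:method} describes the model and the thresholds, and Section~\ref{sec:bounds} states the bounds. An explicit plan is given in Section~\ref{sec:comp}, and numerical illustrations follow in Section~\ref{sec:num}. The proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Related work}

Plans using a shifted additional sample are due to \citet{SZ09}, who prove asymptotic validity and asymptotic normality of the estimated sample size; see also \citet{MPS12}. Smooth quantile estimators were proposed for this problem by \citet{HS10} and \citet{PRS14}. \citet{S14} treats two stages with independent, panel and batch sampling, and \citet{SS19} treat several stages. These works analyze particular procedures at a fixed distribution. To our knowledge, they contain no bound on the distribution of the sample size over all valid plans.

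Efficient estimation of the shift in the two-sample location model is studied by \citet{SDL23}. The gain from a large auxiliary sample under density ratio models is studied by \citet{ZC23} and \citet{C26}. Those results concern estimation with given sample sizes.

Several of our tools are classical. Choosing a sample size from a first sample goes back to \citet{St45}, and distribution-free limits from order statistics to \citet{W41}. Distribution-free intervals of bounded length for a quantile were investigated by \citet{F66}. The idea of defeating a nonparametric procedure by a small, hard-to-detect mass is that of \citet{BS56}, and Theorem~\ref{th:ld} uses the usual change of measure of large deviation theory. The new ingredient is a reduction of the sampling problem, in both directions, to a family of censored Poisson testing problems.

\subsection{Applications in photovoltaics}

Production-line measurements of solar modules are available at little cost, whereas laboratory measurements are expensive and have to be budgeted. It therefore matters how often a plan asks for more modules than the budget allows.

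Our bounds come from lots containing a small group of modules with almost identical power, close to the specification limit. Such a group shows up in the additional sample only as a few nearly equal low readings. A valid plan has to react to this pattern by increasing $n$, and so it also reacts when the pattern occurs by chance.

\section{Method}\label{sec:method}

\subsection{Sampling plans using additional data}

We measure quality relative to the lower specification limit, so that an item is non-conforming if its laboratory measurement is at most $0$. The additional sample $Y_1,\dots,Y_m$ is i.i.d.\ with distribution function $F$. Independently of it, the laboratory can measure \emph{units}
\[
 \mathbf X_i=\mathbf Z_i-\theta\mathbf 1\in\mathbb R^d,\qquad i=1,2,\dots,
\]
where $d$ is fixed and the $\mathbf Z_i$ are i.i.d.\ with a law $Q$, all of whose marginals equal $F$. The unknown number $\theta$ is the specification limit on the scale of the additional sample. Thus $p=F(\theta)$. We write $X_i$ and $Z_i$ for the first coordinates.

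Independent sampling is the case $d=1$. In a panel, a unit consists of the control and the inspection measurement of one module, the latter corrected for the known degradation factor as in \citet{S14}. In batch sampling, a unit consists of all measurements on one batch.

A \emph{plan} observes the additional sample, measures units up to an a.s.\ finite stopping time $n$, and then accepts or rejects. It may be randomized. Fix $\alpha,\beta\in(0,1/2)$. A plan is \emph{valid} if
\[
 P_{Q,\theta}(\text{reject})\le\alpha\ \text{ for } F(\theta)\le AQL,
 \qquad
 P_{Q,\theta}(\text{accept})\le\beta\ \text{ for } F(\theta)\ge RQL,
\]
for every $Q$ whose marginal $F$ is continuous and has a finite fourth moment.

A plan is \emph{preplanned} if $n$ is a function of the additional sample. More generally, it is \emph{blind} if adding the same constant to all laboratory measurements leaves $n$ unchanged. The law of $n$ then does not depend on $\theta$. The planned sample sizes of \citet{S14} are blind, including those that involve an estimated correlation. Lower bounds for blind plans apply to the control sample of any valid scheme of that type, with the first-stage risks, and to its planned total, with the overall risks.

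For a given $Q$ and an integer budget $t$, we study
\[
 \Ob(t)=\inf_{\text{valid blind plans}}P_Q(n>t),\qquad
 \Os(t)=\inf_{\text{valid plans}}\ \sup_\theta P_{Q,\theta}(n>t).
\]
Throughout, $\rho\in(0,1)$ is fixed and
\[
 RQL=b/m,\qquad AQL=a/m,\qquad a=\rho b .
\]
Except in Section~\ref{sec:ld}, $b$ is fixed as $m\to\infty$.

\subsection{A sequence of thresholds}

Suppose that the control sample locates $\theta$ within a short window. Let $K$ be the number of additional observations below the window and $J$ the number inside it. These counts are approximately independent and Poisson, with means $\lambda$ and $\eta$, say. The lot may be good if $\lambda\le a$, and it may be bad if $\lambda+\eta\ge b$. We ask whether the risks can be kept if a decision is required whenever $J\le j$, while no error is charged when $J>j$.

Write $\pi_\lambda(k)=e^{-\lambda}\lambda^k/k!$ and $\Pi_\lambda(k)=\sum_{l\le k}\pi_\lambda(l)$. A \emph{$j$-table} is an array of acceptance probabilities $\varphi(k,i)\in[0,1]$, indexed by $k\ge0$ and $0\le i\le j$. Put
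\[
 A_\varphi(\lambda,\eta)=\sum_{k\ge0}\sum_{i=0}^j\pi_\lambda(k)\pi_\eta(i)\varphi(k,i),
 \qquad R_\varphi=A_{1-\varphi}.
\]
The table is \emph{feasible at $b$} if, with $\lambda,\eta\ge0$,
\begin{equation}\label{LP}
 \sup_{\lambda\le\rho b}R_\varphi(\lambda,\eta)\le\alpha,
 \qquad
 \sup_{\lambda+\eta\ge b}A_\varphi(\lambda,\eta)\le\beta .
\end{equation}
It is \emph{strictly feasible} if both inequalities are strict. These conditions are linear in $\varphi$. Define
\[
 b_j=\inf\{b>0:\text{ some $j$-table is feasible at }b\},\qquad j=0,1,\dots
\]
The thresholds depend only on $\alpha$, $\beta$ and $\rho$. The first one, $b_0$, is the smallest $b$ for which a Poisson mean $\rho b$ can be tested against $b$ with risks $\alpha$ and $\beta$. Hence $b_0/RQL$ is the size of the best randomized attribute plan in the Poisson approximation.

\begin{proposition}\label{pr:b}
\begin{itemize}
\item[(i)] A feasible $j$-table exists if and only if $b\ge b_j$. A strictly feasible one exists if and only if $b>b_j$.
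\item[(ii)] $0<b_0<b_1<b_2<\cdots$.
\item[(iii)] If $\Pi_{b-a}(j)>\alpha+\beta$, then $b<b_j$. If there is an integer $k_0\ge0$ with
\begin{equation}\label{simple}
 1-\Pi_a(k_0)<\alpha,\qquad \Pi_b(k_0+j)<\beta,
\end{equation}
then $b>b_j$. In particular, $b_j=j/(1-\rho)+O(\sqrt j)$ as $j\to\infty$.
\end{itemize}
\end{proposition}

\section{Bounds on the Sample Size}\label{sec:bounds}

Validity is required for all distributions, but the sample size is assessed at a regular one.

\medskip\noindent
\textbf{Assumption T:}
\begin{itemize}
\item[(i)] $Q$ has a density $q$ with $\|\sqrt{q(\cdot+h\mathbf 1)}-\sqrt q\|_{L^2}\le C|h|$ for all $h\in\mathbb R$.
\item[(ii)] $F$ has a finite fourth moment and a bounded continuous density $f$. The density is positive at the median and log-concave on some half-line $(-\infty,x_0]$ with $F(x_0)>0$.
\end{itemize}
For independent coordinates, (i) says that $f$ has finite Fisher information. Put
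\[
 \nu_m=\{m f(F^{-1}(1/m))\}^2 .
\]
By Lemma~\ref{le:tail} in the appendix, $\nu_m\asymp n^*$ and $\nu_m=o(m)$. Here $\asymp$ means that the ratio is bounded away from $0$ and $\infty$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $Q,\alpha,\beta,\rho,b$ and fixed indices such as $j$, but not on $m$, $t$ or $\theta$.

\begin{example}
Assumption T holds for nondegenerate Gaussian panels and batches, with $\nu_m\asymp\log m$. It also holds for independent sampling from a finite normal mixture, which includes the four simulation models of \citet{S14}.
\end{example}

\subsection{The probability of exceeding a budget}

\begin{theorem}\label{th:low}
Suppose that Assumption T holds and that $b<b_r$ for some $r\ge0$. There is $c>0$ such that, for all large $m$ and all integers $t\in[\nu_m,cm]$,
\begin{itemize}
\item[(i)] every valid blind plan satisfies $P_Q(n>t)\ge c\,(\nu_m/t)^{\max(r-1,0)/2}$;
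\item[(ii)] every valid plan satisfies $P_{Q,\theta}(n>t)\ge c\,(\nu_m/t)^{r/2}$ at $\theta=F^{-1}(AQL)$.
\end{itemize}
\end{theorem}

These bounds are attained by plans that do not use any knowledge of $Q$.

\begin{theorem}\label{th:up}
Let $b>b_j$. There is $c>0$ such that, for all large $m$ and all integers $1\le t\le cm$, there are a valid preplanned plan and a valid sequential plan, both with $n\le Cm$, which satisfy
\[
 P_Q(n>t)\le C(\nu_m/t)^{j/2}
 \qquad\text{and}\qquad
 \sup_\theta P_{Q,\theta}(n>t)\le C(\nu_m/t)^{(j+1)/2},
\]
respectively, at every $Q$ obeying Assumption T. Consequently, under Assumption T and for $b_j<b<b_{j+1}$,
\begin{equation}\label{main}
 \Ob(t)\asymp\Bigl(\frac{\nu_m}{t}\Bigr)^{j/2},\qquad
 \Os(t)\asymp\Bigl(\frac{\nu_m}{t}\Bigr)^{(j+1)/2},
\end{equation}
uniformly for $\nu_m\le t\le cm$, if $c$ is small enough and $m$ is large.
\end{theorem}

Thus unrestricted sequential sampling gains exactly one step of the staircase. The proof shows that double sampling already achieves this. Dependence within the units affects only the constants.

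\begin{remark}
If $b<b_1$, every valid blind plan measures at least $cm$ units with probability at least $c$, although $n^*/m\to0$. If $b>b_1$, any budget with $t/\nu_m\to\infty$ suffices with probability tending to one. In that case the choice $t\asymp m^{2/3}\nu_m^{1/3}$ also gives $E_Qn=o(m)$. For sequential plans, the corresponding transition is at $b_0$.
\end{remark}

\begin{remark}
The approximations of \citet{S14} concern a fixed distribution and a fixed quality level, and assume that $n/m\to0$. Theorem~\ref{th:low} does not contradict them. It shows that for small quality limits this condition cannot ensure distribution-free validity, whichever quantile estimator is used.
\end{remark}

\subsection{Moments of the sample size}

The plans of Theorem~\ref{th:up} depend on the budget. Under the explicit condition (\ref{simple}), one plan serves all budgets.

\begin{theorem}\label{th:one}
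Suppose that (\ref{simple}) holds. For a sufficiently small fixed $\kappa>0$ and all large $m$, the preplanned plan of Section~\ref{sec:comp} is valid and has $n\le Cm$. Under Assumption T, it satisfies $P_Q(n>t)\le C(\nu_m/t)^{j/2}$ for all $t\ge1$.
\end{theorem}

Inserting Theorems~\ref{th:low} and~\ref{th:one} into $En^k=\int_0^\infty kt^{k-1}P(n>t)\,dt$ gives the following result.

\begin{corollary}\label{co:mom}
Suppose that Assumption T holds and $b<b_{j+1}$, where $j\ge0$, and fix $k>0$. For large $m$, every valid blind plan satisfies
\[
 E_Qn^k\ge c\cdot
 \begin{cases}
 \nu_m^{j/2}\,m^{k-j/2}, & j<2k,\\
 \nu_m^k\log(m/\nu_m), & j=2k,\\
 \nu_m^k, & j>2k .
 \end{cases}
\]
If (\ref{simple}) holds as well, the plan of Section~\ref{sec:comp} attains these orders for all $k$ simultaneously.
\end{corollary}

\subsection{Large additional samples}\label{sec:ld}

As $b$ grows, the steps merge into a curve. For normal measurements it has a closed form. Let
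\[
 H(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}.
\]

\begin{theorem}\label{th:ld}
Let $d=1$ and let $F$ be normal. Suppose that $RQL\to0$, $AQL=\rho\,RQL$ and $b=m\cdot RQL\to\infty$. Then, for every fixed $s>1$ and $t=\lfloor s^2n^*\rfloor$,
\[
 \lim\frac1b\log\Ob(t)=\lim\frac1b\log\Os(t)=-H(\rho,\rho^{1/s}).
\]
\end{theorem}

The plan that approaches this rate estimates the two tail quantiles by order statistics. Smoothing therefore cannot improve the rate of a valid plan. As $s\to\infty$, we have $H(\rho,\rho^{1/s})=(1-\rho)\log s+O(1)$, in agreement with (\ref{main}) and $j\sim(1-\rho)b_j$.

\section{Computational aspects}\label{sec:comp}

The plan of Theorem~\ref{th:one} needs only the order statistics $Y_{(1)}\le\dots\le Y_{(m)}$. Write $\widehat\xi(u)=Y_{(\lceil mu\rceil)}$.

\medskip\noindent
{\sc Algorithm:}
\begin{enumerate}
\item Select integers $k_0,j\ge0$ and a number $\kappa>0$ such that
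\[
 P\{\mathrm{Bin}(m,AQL)>k_0\}\le\alpha-2\kappa,\qquad
 P\{\mathrm{Bin}(m,RQL)\le k_0+j\}\le\beta-2\kappa .
\]
Define $B>0$ by $2e^{-2B^2}=\kappa$.
\item Compute $D=Y_{(k_0+j+1)}-Y_{(k_0+1)}$ and, for the integers $t\in(16B^2,m]$,
\[
 W_t=\widehat\xi(1/2+2B/\sqrt t)-\widehat\xi(1/2-2B/\sqrt t).
\]
\item If $W_t>D$ for all these $t$, apply an attribute plan with both risks at most $\kappa$, and stop.
\item Otherwise, let $n$ be the smallest $t$ with $W_t\le D$. Measure $n$ units, and accept if and only if
\[
 X_{(\lceil n/2\rceil)}>\widehat\xi(1/2-2B/\sqrt n)-Y_{(k_0+1)} .
\]
\end{enumerate}
The plan is valid for every finite $m$ for which step 1 is possible. Its constants are conservative and have not been tuned for practical use.

\section{Numerical illustrations}\label{sec:num}

Take $\alpha=0.01$, $\beta=0.1$ and $\rho=0.001$. For each row of Table~\ref{tab}, condition (\ref{simple}) holds with $k_0=0$, and $\Pi_{b-a}(j+1)\ge\Pi_b(j+1)>\alpha+\beta$. Hence Corollary~\ref{co:mom} gives the exact optimal orders. At $b=7$, for instance, the mean sample size can be logarithmic. But every valid blind plan that achieves this has a standard deviation of order at least $m^{1/4}(\log m)^{3/4}$.

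\begin{table}[h]
\centering
\caption{Optimal orders for valid blind plans at a normal distribution}\label{tab}
\medskip
\begin{tabular}{rcccll}
\hline
$b$ & $j$ & $\Pi_b(j)$ & $\Pi_b(j+1)$ & $E(n)$ & $E(n^2)$\\ \hline
3 & 0 & 0.050 & 0.199 & $m$ & $m^2$\\
4 & 1 & 0.092 & 0.238 & $(m\log m)^{1/2}$ & $m^{3/2}(\log m)^{1/2}$\\
6 & 2 & 0.062 & 0.151 & $(\log m)^2$ & $m\log m$\\
7 & 3 & 0.082 & 0.173 & $\log m$ & $m^{1/2}(\log m)^{3/2}$\\
9 & 4 & 0.055 & 0.116 & $\log m$ & $(\log m)^3$\\
10 & 5 & 0.067 & 0.130 & $\log m$ & $(\log m)^2$\\ \hline
\end{tabular}
\end{table}

The designs tabulated in \citet{S14} have $\rho=0.4$ and $b\le25$, with overall risks $\alpha=0.1$ and $\beta=\beta_1\beta_2\le0.0023$. Since $1-\Pi_{10}(13)>0.13$ and $\Pi_{25}(13)>0.006$, these risks give $b_0>25$. Those designs therefore lie below the first threshold. As our bounds are asymptotic, this comparison does not quantify their actual risks.

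\section{Discussion}

When defects are rare, a highly variable sample size is a necessary cost of distribution-free validity. The attainable tail exponent is set by $b$, the expected number of non-conforming items in the additional sample of a lot at the rejectable limit.

Three questions remain open. We have not determined the order of $\Ob$ and $\Os$ at the points $b=b_j$. The moment bounds are shown to be sharp only under (\ref{simple}). Finally, the lower bounds use distributions with a narrow cluster, so the answer may change if validity is required only under a shape constraint such as unimodality.

\section*{Appendix: Proofs}

We write $\gamma=\sqrt{\nu_m}$ and begin with two auxiliary results.

\begin{lemma}\label{le:tail}
Under Assumption T, $c\le\nu_m=o(m)$ and $\nu_m\asymp n^*$. For large $m$, we have $f(F^{-1}(s/m))\asymp\gamma/m$ uniformly for $s$ in a compact subset of $(0,\infty)$, and
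\begin{equation}\label{mass}
 m\{F(x+w)-F(x)\}\le C\gamma w\{1+mF(x)\},\qquad x\in\mathbb R,\ 0\le w\le1/\gamma .
\end{equation}
\end{lemma}

\begin{proof}
After decreasing $x_0$, log-concavity implies that $f$ is positive and nondecreasing and that $f/F$ is nonincreasing on $\{x\le x_0:F(x)>0\}$. Hence $\gamma\ge f(x_0)/F(x_0)$ for large $m$, and
\[
 \min(1,s)\,\gamma\le mf(F^{-1}(s/m))\le\max(1,s)\,\gamma,\qquad 0<s\le mF(x_0).
\]
This gives the assertions on $f(F^{-1}(s/m))$ and on $n^*$. Since $f$ is bounded, it also gives $mf\le C\gamma(1+mF)$ on all of $\mathbb R$. Gronwall's inequality, applied to $1+mF$, yields (\ref{mass}).

The bound in T(i) passes to the marginals, so $f$ has finite Fisher information. By the Cauchy--Schwarz inequality, $f(x)^2\le F(x)\int_{-\infty}^x(f')^2/f$. At $x=F^{-1}(1/m)$, this shows that $\nu_m=o(m)$.
\end{proof}

\begin{lemma}\label{le:sp}
Let Assumption T hold, and fix integers $M\ge1$ and $j\ge0$. Consider a sample of size $m'\in[3m/4,m]$ from $F$. For large $m$, all $w>0$ and all $x\in\mathbb R$,
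\begin{align}
 P\bigl(\#\{Y_l\le x\}<M,\ \#\{x<Y_l\le x+w\}>j\bigr)&\le C\min(1,\gamma w)^{j+1},\label{win}\\
 P\Bigl(\min_{1\le i\le M}(Y_{(i+j)}-Y_{(i)})\le w\Bigr)&\le C\min(1,\gamma w)^{j}.\label{spac}
\end{align}
\end{lemma}

\begin{proof}
We may assume $\gamma w\le1$. Put $s=mF(x)$, and note that $P\{\mathrm{Bin}(N,u)<M\}\le e^{M-Nu/2}$. Fix $r\ge0$ and take a union bound over the choice of $r$ observations in $(x,x+w]$. By (\ref{mass}), the probability of at least $r$ observations in this interval and fewer than $M$ below it is at most
\[
 \{C\gamma w(1+s)\}^r e^{M-s/4}.
\]
With $r=j+1$, this proves (\ref{win}). For (\ref{spac}), select the observation that serves as $Y_{(i)}$ and condition on its value $x$. Apply the same bound with $r=j$ to the other $m'-1$ observations, and integrate with respect to $m\,dF(x)=ds$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:b}]
At $(\lambda,\eta)=(a,b-a)$ both constraints in (\ref{LP}) apply, and $A_\varphi+R_\varphi=\Pi_{b-a}(j)$. So no table is feasible if this number exceeds $\alpha+\beta$. Under (\ref{simple}), the table $1\{k\le k_0\}$ is strictly feasible, because acceptance forces $K+J\le k_0+j$. Thus $0<b_j<\infty$, and (iii) will follow from (i). The expansion of $b_j$ results from the two criteria by Chebyshev's inequality.

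\emph{Proof of (i).} The set of $j$-tables is compact under pointwise convergence. By dominated convergence and continuity in $(\lambda,\eta)$, some table is feasible at $b_j$. Moreover,
\begin{equation}\label{lip}
 |A_\varphi(\lambda+\varepsilon,\eta)-A_\varphi(\lambda,\eta)|\le\varepsilon ,
\end{equation}
so a strictly feasible table stays feasible when $b$ is slightly decreased. It remains to show that feasibility of $\varphi$ at $b$ yields a strictly feasible table at $(1+u)b$, for every $u>0$.

Split $K=K'+K''$ and $J=J'+J''$ by independent binomial thinning, with retention probability $1/(1+u)$ for $K'$ and $J'$. If $K$ and $J$ have means $(1+u)\lambda$ and $(1+u)\eta$, then $K',J',K'',J''$ are independent Poisson variables with means $\lambda,\eta,u\lambda,u\eta$. Define
\[
 \widetilde\varphi(k,i)=E\bigl[\varphi(K',J')1\{K''<M\}\mid K=k,\ J=i\bigr],\qquad i\le j,
\]
and put $e_M=1-\Pi_{ua}(M-1)$ and $g_M=1-\Pi_{u(a+b)/2}(M-1)$. Then $e_M/g_M\to0$ as $M\to\infty$.

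For $\lambda\le a$, the value of $R_{\widetilde\varphi}$ at the enlarged means is at most $\alpha+e_M$. If $\lambda+\eta\ge b$, then $\lambda\ge(a+b)/2$ or $\eta\ge(b-a)/2$. For large $M$, the value of $A_{\widetilde\varphi}$ is therefore at most
\[
 A_\varphi(\lambda,\eta)\,P(K''<M)\,P(J''\le j)\le\beta(1-g_M).
\]
With $v=\beta g_M/2$, the table $(1-v)\widetilde\varphi+v$ is strictly feasible as soon as $e_M<v\alpha$.

\emph{Proof of $b_0<b_1$.} Restricting a table shows that $b_j\le b_{j+1}$. For $\psi:\mathbb N_0\to[0,1]$, write $E_\lambda\psi=\sum_k\pi_\lambda(k)\psi(k)$. Regard a nonincreasing $\psi$ as a $0$-table. The two suprema in (\ref{LP}) then equal $E_a(1-\psi)$ and $E_b\psi$, because $e^{-\eta}E_\lambda\psi\le E_{\lambda+\eta}\psi$. At $b=b_0$, it follows that every $\psi$ satisfies
\begin{equation}\label{NP}
 E_a(1-\psi)\le\alpha\quad\Longrightarrow\quad E_b\psi\ge\beta .
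\end{equation}
Otherwise the Neyman--Pearson acceptance rule, which is nonincreasing, would become strictly feasible after mixing it with a small multiple of the constant $1$. This would contradict (i).

Suppose that a $1$-table $\varphi$ is feasible at $b_0$, and put $\varphi_i=\varphi(\cdot,i)$. By (\ref{LP}) with $\eta=0$ and by (\ref{NP}), $\varphi_0$ is the acceptance rule of a most powerful test. Hence it is nonincreasing and nonconstant, with $E_a(1-\varphi_0)=\alpha$ and $E_b\varphi_0=\beta$. Consequently, both functions
\begin{align*}
 R_\varphi(a,\eta)&=e^{-\eta}\{\alpha+\eta E_a(1-\varphi_1)\},\\
 A_\varphi(b-\eta,\eta)&=e^{-b}\sum_{k\ge0}\frac{(b-\eta)^k}{k!}\{\varphi_0(k)+\eta\varphi_1(k)\}
\end{align*}
are maximal over $[0,b]$ at $\eta=0$. Their right derivatives there are nonpositive, which gives
\[
 E_a(1-\varphi_1)\le\alpha,\qquad E_b\varphi_1\le E_b\varphi_0(\cdot+1)<\beta .
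\]
This contradicts (\ref{NP}).

\emph{Proof of $b_j<b_{j+1}$ for $j\ge1$.} Let $\varphi$ be a $(j+1)$-table that is feasible at $b=b_{j+1}$, and let $\varphi^-$ be its restriction to $i\le j$. Since $b>b_0$, there are $\psi$ and $\varepsilon>0$ with $E_\lambda(1-\psi)\le\alpha-2\varepsilon$ for $\lambda\le a$ and $E_\lambda\psi\le\beta-2\varepsilon$ for $\lambda\ge b$. Choose $\eta_1$ with $\Pi_{\eta_1}(j)\le\min(\alpha,\beta)/2$. Every $j$-table meets the constraints with uniform slack for $\eta\ge\eta_1$, so we consider only $\eta\le\eta_1$.

If $\varphi(0,j+1)\ge1/2$, put $\chi(k,i)=\psi(k)$. Then $R_\chi\le\alpha-2\varepsilon$ for $\lambda\le a$, and $A_\chi\le\beta-\varepsilon$ for $\lambda\ge b-\varepsilon$. In the remaining constraints we have $\lambda<b-\varepsilon$ and $\eta\in[\varepsilon,\eta_1]$, and there
\[
 A_{\varphi^-}(\lambda,\eta)\le\beta-\tfrac12e^{-b}\pi_\eta(j+1).
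\]
If $\varphi(0,j+1)<1/2$, put $\chi(k,i)=\psi(k+i)$. Then $A_\chi\le\beta-2\varepsilon$ for $\lambda+\eta\ge b$, and $R_\chi\le\alpha-\varepsilon$ for $\lambda\le a$ and $\eta\le\varepsilon$. In the remaining constraints we have $\eta\in[\varepsilon,\eta_1]$, and there
\[
 R_{\varphi^-}(\lambda,\eta)\le\alpha-\tfrac12e^{-a}\pi_\eta(j+1).
\]
In either case $\varphi^-$ is feasible, and every constraint has uniform slack for $\chi$ or for $\varphi^-$. Hence $(1-v)\varphi^-+v\chi$ is strictly feasible for small $v>0$, and (i) gives $b_j<b_{j+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
Let $h=\max(r-1,0)$ in case (i) and $h=r$ in case (ii), and write $P=P_{Q,F^{-1}(AQL)}$. If the assertion fails, there is a sequence of valid plans and budgets along which
\[
 m\to\infty,\qquad \nu_m\le t=o(m),\qquad P(n>t)=o\{(\nu_m/t)^{h/2}\}.
\]
We can then choose integers $L\to\infty$ such that
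\begin{equation}\label{L}
 \sqrt t/(L\gamma)\to0,\qquad L^hP(n>t)\to0 .
\end{equation}
We shall construct an $r$-table that is feasible at $b$, contradicting $b<b_r$.

\emph{Step 1: choice of a window.} Divide $(F^{-1}(a/m),F^{-1}(2a/m)]$ into $L$ intervals of equal $F$-mass. By Lemma~\ref{le:tail}, each has length at most $C/(L\gamma)$. For such an interval $I=(x,x']$, let $K_I$ and $J_I$ count the additional observations in $(-\infty,x]$ and in $I$. For fixed $k$ and $i\le r$, the trinomial formula gives
\begin{equation}\label{tri}
 P(K_I=k,\ J_I=i)\ge c_kL^{-i}
\end{equation}
for large $m$, uniformly in $I$. Define
\[
 \omega_I(k,i)=P_{Q,x}(n>t\mid K_I=k,\ J_I=i),
\]
where conditional probabilities given impossible events are set to zero. We claim that $I=I_m$ can be chosen such that
\begin{equation}\label{omega}
 \omega_I(k,i)\to0\qquad\text{for all }k\ge0\text{ and }i\le r .
\end{equation}

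In case (ii), take the first interval. Then $P_{Q,x}=P$, and (\ref{omega}) follows from (\ref{L}) and (\ref{tri}).

In case (i), the event $\{n>t\}$ does not depend on $\theta$ when it is expressed through the $Y_l$, the $\mathbf Z_l$ and the randomization. Thus $\omega_I(k,0)\le P(n>t)/c_k\to0$ uniformly in $I$. For fixed $k$ and $i\ge1$, the events $\{K_I=k,J_I=i\}$ are disjoint for different $I$, since each implies $Y_{(k+1)}\in I$. Therefore
\[
 \frac1L\sum_I\omega_I(k,i)\le c_k^{-1}L^{i-1}P(n>t)\to0,\qquad 1\le i\le r .
\]
By dominated convergence, the average over $I$ of $\sum_k\sum_{i\le r}2^{-k}\omega_I(k,i)$ tends to zero. An interval minimizing this sum satisfies (\ref{omega}).

\emph{Step 2: the table.} Fix this interval $I=(x,x']$, and write $K,J$ for its counts. Along a subsequence, all the limits
\[
 \varphi(k,i)=\lim P_{Q,x}(\text{accept},\ n\le t\mid K=k,\ J=i),\qquad k\ge0,\ i\le r,
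\]
exist. By (\ref{omega}), the corresponding limit for rejection is $1-\varphi(k,i)$.

\emph{Step 3: feasibility.} Fix $\lambda,\eta\ge0$ and consider the following mixture of conditional laws:
\begin{equation}\label{Ftilde}
 \widetilde F=\frac\lambda m\,F(\cdot\mid(-\infty,x])+\frac\eta m\,F(\cdot\mid(x,x'])
 +\Bigl(1-\frac{\lambda+\eta}m\Bigr)F(\cdot\mid(x',\infty)).
\end{equation}
It is continuous and has a finite fourth moment. Its total variation distance from $F$ is $O(1/m)$. Apply the transition kernel of a maximal coupling of $F$ and $\widetilde F$ to each coordinate of $\mathbf Z_1$. This gives a law $\widetilde Q$ with marginals $\widetilde F$, at distance $O(1/m)$ from $Q$.

Given $(K,J)$, the additional sample has the same law under $\widetilde F$ as under $F$. Under $\widetilde F$, the counts converge in law to independent Poisson variables with means $\lambda$ and $\eta$.

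Let $\theta\in\{x,x'\}$. The laws of the first $t$ units under $(\widetilde Q,\theta)$ and under $(Q,x)$ have total variation distance at most
\[
 O(t/m)+C\sqrt t\,(x'-x)\to0 .
\]
Here we used T(i), the subadditivity of the squared Hellinger distance over products, and (\ref{L}). The units are independent of the additional sample, and a decision with $n\le t$ uses only the first $t$ of them. So the limits of Step 2 also hold under $(\widetilde Q,\theta)$, for all $(k,i)$ with $i\le r$ and $\pi_\lambda(k)\pi_\eta(i)>0$. Fatou's lemma now yields
\[
 R_\varphi(\lambda,\eta)\le\liminf P_{\widetilde Q,x}(\text{reject}),\qquad
 A_\varphi(\lambda,\eta)\le\liminf P_{\widetilde Q,x'}(\text{accept}).
\]
Since $\widetilde F(x)=\lambda/m$ and $\widetilde F(x')=(\lambda+\eta)/m$, validity implies (\ref{LP}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:up}]
By Proposition~\ref{pr:b}, there are a $j$-table $\varphi$ and $\kappa>0$ such that the suprema in (\ref{LP}) are at most $\alpha-5\kappa$ and $\beta-5\kappa$. Fix an integer $M\ge a/\kappa$ and let $c=\min(1/4,\kappa/b)$. By Chebyshev's inequality, there is an attribute plan of size at most $Cm$ with both risks at most $\kappa$. We call it the reserve plan. Since $\nu_m$ is bounded away from zero, the asserted bounds are trivial for bounded $t$, where we may use the reserve plan alone. So let $t_0\le t\le cm$ with a large constant $t_0$.

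\emph{Step 1: the plans.} Set aside $t$ additional observations $Y'_1,\dots,Y'_t$. From now on, $Y_{(i)}$ refers to the remaining $m'=m-t$. Let $h=\lceil t/2\rceil$ and $h_\pm=h\pm\lceil2\sqrt{t/\kappa}\rceil$. With $X_{(h)}$ computed from the first $t$ units, put
\[
 \theta_\pm=Y'_{(h_\pm)}-X_{(h)},\qquad W=\theta_+-\theta_-=Y'_{(h_+)}-Y'_{(h_-)} .
\]
The width $W$ is known before any unit is measured. The $i$th of $t$ uniform order statistics has mean $i/(t+1)$ and variance at most $1/(4t)$. Hence Chebyshev's inequality gives, for every continuous $F$,
\begin{equation}\label{cover}
 P(\theta_-<\theta<\theta_+)=P(Y'_{(h_-)}<Z_{(h)}<Y'_{(h_+)})\ge1-\kappa .
\end{equation}
Let $K$ and $J$ count the remaining additional observations in $(-\infty,\theta_-]$ and in $(\theta_-,\theta_+]$. Define the events
\[
 \mathcal E_{\rm seq}=\{K<M,\ J>j\}\ \subset\
 \mathcal E_{\rm pre}=\Bigl\{\min_{1\le i\le M}(Y_{(i+j)}-Y_{(i)})\le W\Bigr\}.
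\]
The sequential plan uses the first event and the preplanned plan uses the second. Each plan measures $t$ units. If its event occurs, it decides by the reserve plan, applied to further units. Otherwise it rejects if $K\ge M$, and accepts with probability $\varphi(K,J)$ if $K<M$. In the latter case $J\le j$, so the rule is well defined.

\emph{Step 2: validity.} Given $\theta_\pm$, the pair $(K,J)$ is trinomial, with means $\lambda=m'F(\theta_-)$ and $\eta=m'\{F(\theta_+)-F(\theta_-)\}$. For fixed $(k,i)$, the trinomial probability differs from $\pi_\lambda(k)\pi_\eta(i)$ by $o(1)$, uniformly in $(\lambda,\eta)$. Indeed, along a subsequence either the means converge, so that the Poisson limit theorem applies, or $\lambda+\eta\to\infty$, so that both probabilities tend to zero. For large $m$, the total difference over $k<M$ and $i\le j$ is thus at most $\kappa$.

Failure of the event in (\ref{cover}) and an error of the reserve plan each have probability at most $\kappa$. Now condition on a window that covers $\theta$.

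If $F(\theta)\le AQL$, then $\lambda\le a$. Markov's inequality bounds the probability of $K\ge M$ by $\kappa$, and the table rejects with probability at most $R_\varphi(\lambda,\eta)+\kappa\le\alpha-4\kappa$.

If $F(\theta)\ge RQL$, then $\lambda+\eta\ge(1-c)b\ge b-\kappa$. By (\ref{lip}), the table accepts with probability at most $A_\varphi(\lambda,\eta)+\kappa\le\beta-3\kappa$. Adding the contributions shows that both plans are valid.

\emph{Step 3: the sample size.} Under Assumption T, $F^{-1}$ is Lipschitz in a neighbourhood of $1/2$. Both $F(Y'_{(h_\pm)})$ lie in this neighbourhood, except with probability $Ce^{-ct}$. Their difference is distributed as the $(h_+-h_-)$th of $t$ uniform order statistics, whose $r$th moment is at most $\{(h_+-h_-+r)/t\}^r\le Ct^{-r/2}$. As $\gamma$ is bounded away from zero,
\[
 E\min(1,\gamma W)^r\le C(\nu_m/t)^{r/2},\qquad r\in\{j,j+1\}.
\]
Conditioning on $\theta_\pm$ and applying Lemma~\ref{le:sp} gives the asserted bounds for the probabilities of $\mathcal E_{\rm pre}$ and $\mathcal E_{\rm seq}$. Outside these events $n=t$. Finally, (\ref{main}) follows from these bounds and Theorem~\ref{th:low} with $r=j+1$.
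\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
By (\ref{simple}) and the Poisson limit theorem, step 1 of the algorithm is possible with a fixed $\kappa$ for all large $m$. As above, the attribute plan can be chosen with size at most $Cm$.

We use the Dvoretzky--Kiefer--Wolfowitz inequality in the form of \citet{M90}: the empirical distribution function $F_N$ of $N$ i.i.d.\ observations satisfies $P(\sqrt N\|F_N-F\|_\infty>B)\le2e^{-2B^2}$. For continuous $F$, with probability at least $1-\kappa$, it gives $|F(\widehat\xi(u))-u|\le B/\sqrt m$ for all $u$.

Condition on the additional sample. In step 3, the decision is wrong with probability at most $\kappa$. In step 4, we have $|F(Z_{(\lceil n/2\rceil)})-1/2|<B/\sqrt n$ except with probability $\kappa$. Since $n\le m$ in step 4, the last two inequalities imply
\[
 \theta_-<\theta<\theta_+,\qquad\text{where }\
 \theta_\pm=\widehat\xi(1/2\pm2B/\sqrt n)-X_{(\lceil n/2\rceil)} .
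\]
The plan accepts if and only if $\theta_-<Y_{(k_0+1)}$, and $\theta_+-\theta_-\le D$. So it accepts if $\theta<Y_{(k_0+1)}$, and it rejects if $\theta\ge Y_{(k_0+j+1)}$. By step 1, the first condition fails with probability at most $\alpha-2\kappa$ when $p\le AQL$. The second fails with probability at most $\beta-2\kappa$ when $p\ge RQL$. This proves validity.

Now let Assumption T hold, and let $t_0\le t\le m$ with a large constant $t_0$. The $F$-mass between the two order statistics in $W_t$ is distributed as the $l$th of $m$ uniform order statistics, with $l\le4Bm/\sqrt t+1$. By Chernoff's inequality, it exceeds $16B/\sqrt t$ with probability at most $e^{-c\sqrt m}$. Except with probability $Ce^{-cm}$, both order statistics lie in a neighbourhood of the median on which $f\ge c$. Hence, by (\ref{spac}),
\[
 P_Q(n>t)\le P(W_t>D)\le Ce^{-c\sqrt m}+P(D\le C/\sqrt t)\le C(\nu_m/t)^{j/2}.
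\]
The bound extends to $t<t_0$ because $\nu_m\ge c$, and to $t>m$ because $n\le Cm$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ld}]
We may take $F=\Phi$. Put $z=z_\alpha+z_\beta$ and $x'=\Phi^{-1}(RQL)$. The ratio $\Phi'/\Phi$ is decreasing, and $\Phi'(y)/\Phi(y)\sim|y|$ as $y\to-\infty$. Hence, for fixed $v\in(0,1)$,
\begin{equation}\label{mills}
 x'-\Phi^{-1}(v\,RQL)\sim\frac{\log(1/v)}{|x'|},\qquad
 \sqrt t\sim\frac{sz|x'|}{\log(1/\rho)},\qquad t\cdot RQL\to0 .
\end{equation}
Since $\Os\le\Ob$, it suffices to bound $\Os$ from below and $\Ob$ from above.

\emph{Lower bound.} Fix $s'>s$, and let $v=\rho^{1/s'}$ and $x=\Phi^{-1}(v\,RQL)$. Then $\sqrt t(x'-x)\to zs/s'<z$. Define $\widetilde F$ by (\ref{Ftilde}) with $\lambda=a$ and $\eta=b-a$. It agrees with $\Phi$ above $x'$. Replacing $\widetilde F$ by $\Phi$ in the law of the first $t$ units therefore changes probabilities by at most $t\cdot RQL=o(1)$.

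For a valid plan, let $T=\{\text{accept},\ n\le t\}$. Then $P_{\widetilde F,x'}(T)\le\beta$. The additional sample has the same law at $\theta=x$ and at $\theta=x'$. So the Neyman--Pearson lemma for a normal mean gives
\[
 \limsup P_{\widetilde F,x}(T)\le\Phi(zs/s'-z_\beta)<1-\alpha .
\]
Validity at $(\widetilde F,x)$ now forces $\liminf P_{\widetilde F,x}(n>t)>0$. The same holds under the law $P'$ with $\theta=x$ in which the $Y_l$ have law $\widetilde F$ and the $Z_l$ are standard normal. With $K,J$ the counts for the window $(x,x']$,
\[
 \frac1b\log\frac{dP'}{dP_{\Phi,x}}
 =\frac Kb\log\frac\rho v+\frac Jb\log\frac{1-\rho}{1-v}\to H(\rho,v)
\]
in $P'$-probability. Hence $\liminf b^{-1}\log P_{\Phi,x}(n>t)\ge-H(\rho,v)$ for every sequence of valid plans. Let $s'\downarrow s$.

\emph{Upper bound.} Fix a small $\varepsilon>0$. By (\ref{mills}), we can choose integers $N$ with $N/b\to\infty$ and $Nt=o(m)$. Set aside $N$ blocks of $t$ additional observations each. Let $V_-$ be the $\lfloor(N+1)(\alpha-\varepsilon)\rfloor$th smallest block mean, and let $V_+$ be the $\lfloor(N+1)(\beta-\varepsilon)\rfloor$th largest. Put $W=V_+-V_-$ and $\theta_\pm=V_\pm-\overline X$, where $\overline X$ is the mean of the first $t$ units. By exchangeability, for every continuous distribution,
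\[
 P(\theta_->\theta)\le\alpha-\varepsilon,\qquad P(\theta_+<\theta)\le\beta-\varepsilon .
\]
Let $i=\lceil(1+\varepsilon)a\rceil$ and $k=\lfloor(1-\varepsilon)b\rfloor$, and order the remaining additional observations. If $Y_{(k)}-Y_{(i)}<W$, use an attribute plan with risks at most $\varepsilon/2$. Otherwise measure $t$ units, and accept if and only if $\theta_-<Y_{(i)}$.

The latter rule accepts when $\theta_-\le\theta<Y_{(i)}$ and rejects when $Y_{(k)}\le\theta\le\theta_+$. By Chebyshev's inequality, $P(Y_{(i)}\le\theta)\to0$ uniformly for $p\le AQL$, and $P(Y_{(k)}>\theta)\to0$ uniformly for $p\ge RQL$. So this preplanned plan is eventually valid.

We now evaluate it at $\Phi$. Put $U_{(l)}=\Phi(Y_{(l)})$ and $\bar z=z_{\alpha-2\varepsilon}+z_{\beta-2\varepsilon}$. By Hoeffding's inequality, $W\le\bar z/\sqrt t$ except with probability $Ce^{-cN}$. For $0<\delta<\rho/e$, we also have $U_{(i)}\ge\delta\,RQL$ except with probability at most $(e\delta b/i)^i\le(e\delta/\rho)^{a}$. Choose $\delta$ so small that both exceptional probabilities are eventually at most $\exp\{-bH(\rho,\rho^{1/s})\}$. Outside these events, $n>t$ implies
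\[
 \log\frac{U_{(k)}}{U_{(i)}}
 \le\frac{\bar z}{\sqrt t}\,\frac{\Phi'}{\Phi}\bigl(\Phi^{-1}(\delta\,RQL)\bigr)
 =\frac{\bar z}{sz}\log\frac1\rho+o(1).
\]
In other words, $U_{(i)}/U_{(k)}\ge v_m$ for a deterministic sequence $v_m\to\rho^{\bar z/(sz)}$. This ratio is distributed as the $i$th of $k-1$ uniform order statistics. Since $\rho<\rho^{1/s}$, we eventually have $(i-1)/(k-1)<v_m$ if $\varepsilon$ is small. Chernoff's inequality then gives
\[
 P(U_{(i)}/U_{(k)}\ge v_m)=P\{\mathrm{Bin}(k-1,v_m)\le i-1\}
 \le\exp\Bigl\{-(k-1)H\Bigl(\frac{i-1}{k-1},v_m\Bigr)\Bigr\}.
\]
Taking logarithms, dividing by $b$, passing to the limit and then letting $\varepsilon\downarrow0$ completes the proof.
\end{proof}

\end{document}
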